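\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\bw}{\mathbf w}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rot}{rot}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Matrix products selected by square-free integers]{Lyapunov exponents of matrix products selected by square-free integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\eta_n)$ be the characteristic sequence of the square-free integers. For two square matrices $A_0,A_1$ with $A_0$ of rank one, Fan and Verbitskiy showed that the Lyapunov exponent
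$$L(\eta)=\lim_{n\to\infty}\frac1n\log\|A_{\eta_1}\cdots A_{\eta_n}\|$$
exists and has a closed form. We prove that without the rank one hypothesis even existence is lost. If $A_0,A_1\in\SL_2(\R)$ are not both rotations and $A_1\ne\pm A_0$, then the limit fails to exist for the rotated pair $(R_\theta A_0,R_\theta A_1)$ for uncountably many angles $\theta$. These angles form a set of Hausdorff dimension zero. The proof rests on a lower bound, valid in every dimension, for the gaps between the exponents of the Mirsky measure. For invertible real matrices satisfying a Zariski density condition the top exponent is simple, and under a further rank condition all exponents are simple. The non-existence and the lower bound extend to $\B$-free integers under a growth condition on $\B$. The lower bound fails for sufficiently lacunary $\B$.
\end{abstract}

\maketitle

\section{Introduction}

Let $A_0,A_1$ be $d\times d$ matrices and let $\omega=(\omega_n)_{n\ge1}$ be a sequence of $0$'s and $1$'s. The Lyapunov exponent along $\omega$ is
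\begin{equation}\label{eq:L}
L(\omega)=\lim_{n\to\infty}\frac1n\log\|A_{\omega_1}A_{\omega_2}\cdots A_{\omega_n}\|,
\end{equation}
whenever this limit exists in $[-\infty,\infty)$. By Furstenberg and Kesten \cite{FK}, it exists almost everywhere for every shift-invariant measure. Examples of Herman \cite{He} and Walters \cite{Wa} show that the exponent of a cocycle need not exist at a given generic point.

Fan and Verbitskiy \cite{FV} obtained a closed formula for $L(\omega)$ when $A_0$ has rank one. They applied it to two classes of sequences: primitive substitutive sequences, and characteristic sequences of $\B$-free integers. For the first class, the limit \eqref{eq:L} also exists for all invertible matrices, by a theorem of Lenz \cite{Le1}. In this paper we show that for the second class, which includes the square-free integers, the rank one hypothesis is needed for the limit to exist at all.

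\medskip
We first fix some notation. Let $\B=\{b_1<b_2<\cdots\}$ be an infinite set of integers greater than $1$, and put $\tau(N)=\sum_{b\in\B,\,b>N}1/b$. As in \cite{FV}, we always assume that
\begin{itemize}
\item[(B1)] the elements of $\B$ are pairwise coprime;
\item[(B2)] $\sum_{b\in\B}1/b<\infty$.
\end{itemize}
Our main results also require that $\B$ is not too sparse:
\begin{itemize}
\item[(B3)] $\tau(N)\ge(\log N)^3/N$ for all large $N$.
\end{itemize}
The squares of primes satisfy (B3), since for them $\tau(N)\asymp N^{-1/2}/\log N$. So do the $k$-th powers of primes for each $k\ge3$.

For $n\ge1$, let $\eta_n=1$ if $n$ is $\B$-free (divisible by no $b\in\B$) and $\eta_n=0$ otherwise. Choose independent uniform residues $r_b\in\Z/b\Z$, and say that $b$ \emph{hits} $n\in\Z$ if $n+r_b\equiv0\pmod b$. Put $x_n=0$ if some $b\in\B$ hits $n$, and $x_n=1$ otherwise. The law $\nu$ of $x=(x_n)$ is the \emph{Mirsky measure}. A finite word is \emph{admissible} if, for each $b\in\B$, the positions of its $1$'s miss a residue class modulo $b$. We use the following facts from \cite{ALR}, recalled in \cite[Section 7.1]{FV}: $\nu$ is ergodic and has zero entropy, $\eta$ is generic for $\nu$, and $\nu([\bw])>0$ for every admissible word $\bw$.

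For a word $\bw=w_1\cdots w_n$ we write $|\bw|=n$ and $A_\bw=A_{w_1}\cdots A_{w_n}$. The transpose of a matrix $M$ is $M'$, and its singular values are $\|M\|=s_1(M)\ge s_2(M)\ge\cdots$. The exponents of an invertible pair with respect to $\nu$ are
$$\lambda_i=\lim_{n\to\infty}\frac1n\,\E\log s_i(A_{x_1}\cdots A_{x_n})\qquad(1\le i\le d).$$
When $d=2$, let $R_\theta$ be the rotation by $\theta$, and put
$$A_j(\theta)=R_\theta A_j,\qquad P_n(\theta)=A_{\eta_1}(\theta)\cdots A_{\eta_n}(\theta),\qquad L_n(\theta)=\frac1n\log\|P_n(\theta)\|.$$
Let $\lambda(\theta)$ be the exponent $\lambda_1$ of the pair $(A_0(\theta),A_1(\theta))$. For $A_0\in\SL_2(\R)$, the trace of $A_0(\theta)$ is a non-zero linear combination of $\cos\theta$ and $\sin\theta$. Hence
$$J=\{\theta\in\R:|\tr A_0(\theta)|<2\}$$
is a non-empty open set.

\begin{thm}\label{thm:nonexist}
Suppose that
\begin{itemize}
\item[(1)] $\B$ satisfies {\rm(B3)};
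\item[(2)] $A_0,A_1\in\SL_2(\R)$ are not both rotations, and $A_1\ne\pm A_0$.
\end{itemize}
Then for all $\theta$ in a dense $G_\delta$ subset of $J$ we have $\|P_n(\theta)\|<n$ for infinitely many $n$, and
$$\liminf_{n\to\infty}L_n(\theta)=0<\lambda(\theta)=\limsup_{n\to\infty}L_n(\theta).$$
\end{thm}

This gives a converse to the result of Fan and Verbitskiy.

\begin{cor}\label{cor:converse}
Suppose that $\B$ satisfies {\rm(B3)}. Let $A_0,A_1$ be linearly independent real $2\times2$ matrices with $\det A_0\ge0$ and $\det A_1>0$, not both multiples of rotations. Then $L(\eta)$ exists for all the pairs $(R_\theta A_0,R_\theta A_1)$, $\theta\in\R$, if and only if $A_0$ has rank one.
\end{cor}

For example, take the square-free integers, $A_0=\diag(1,\varepsilon)$ and $A_1=I$. When $\varepsilon=0$, the formula of \cite{FV} expresses $L(\eta)$, for every $\theta$, as an explicit linear combination of $\log|\cos k\theta|$, $1\le k\le4$. For each $0<\varepsilon<1$, the limit fails to exist for uncountably many $\theta$.

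For the square-free integers, the exceptional angles are nevertheless rare in the sense of dimension.

\begin{thm}\label{thm:dim}
Let $\B$ be the set of squares of primes and let $A_0,A_1\in\SL_2(\R)$. Then $L_n(\theta)\to\lambda(\theta)$ for all $\theta$ outside a set of Hausdorff dimension zero.
\end{thm}

Thus, to prove Theorem \ref{thm:nonexist}, it is not enough to know that $\lambda(\theta)>0$ almost everywhere. We need a lower bound for an individual pair of matrices, and we prove one in every dimension. Put
$$C_n=A_0^{\,n-1}A_1A_0^{-n}\qquad(n\in\Z).$$
If the $1$'s of a word $\bw$ are at the positions $n_1<\cdots<n_s$, then
\begin{equation}\label{eq:C}
A_\bw=C_{n_1}\cdots C_{n_s}A_0^{|\bw|}.
\end{equation}
Let $\Gamma$ be the group generated by the non-zero scalars and the matrices $C_n$ with $n\ge1$ and $\eta_n=1$.

\begin{thm}\label{thm:gap}
Let $d\ge2$ and $A_0,A_1\in\GL_d(\R)$. Suppose that $\B$ satisfies {\rm(B3)} and that $\Gamma$ is Zariski dense in $\GL_d(\R)$. Then $\lambda_1>\lambda_2$. More generally, $\lambda_i>\lambda_{i+1}$ for every $1\le i<d$ such that
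\begin{equation}\label{eq:rank}
\rank(A_1-zA_0)\ge\min(i,d-i)\quad\text{for all }z\in\R.
\end{equation}
\end{thm}

If the eigenvalues of $A_0$ generate a torsion-free multiplicative group, the hypothesis on $\Gamma$ just says that $A_0$, $A_1$ and the scalars generate a Zariski dense group (see Section \ref{sec:remarks}). Some restriction on $\B$ is necessary, as the next theorem shows.

\begin{thm}\label{thm:lacunary}
Suppose that $\liminf_{k\to\infty}b_1\cdots b_k\,\tau(b_k)=0$, and let $A_0,A_1\in\SL_2(\R)$. Then $\lambda(\theta)=0$ on a dense $G_\delta$ subset of $J$. Consequently, for such $\B$ there are pairs with $\Gamma$ Zariski dense and $\lambda_1=\lambda_2$.
\end{thm}

Let us compare these results with earlier work. For non-negative matrices, under a positivity condition, Fan and Wu \cite{FW} proved that the exponent exists at every generic point. Bourgain \cite{Bo} considered Schr\"odinger operators whose potential is the M\"obius function or a similar finitely valued sequence. Using Kotani theory, he proved that solutions have positive upper growth rate for almost every energy. The closest precedent for Theorems \ref{thm:nonexist} and \ref{thm:dim} is the parametric Furstenberg theorem of Gorodetski and Kleptsyn \cite{GK}, which gives the same picture for almost every sample of an i.i.d.\ sequence. Category arguments of this kind appear earlier in \cite{DMS,Gor}. Here the sequence is a single explicit arithmetic one.

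For i.i.d.\ products, positivity and simplicity of exponents are due to Furstenberg \cite{Fu}, Guivarc'h and Raugi \cite{GR}, and Goldsheid and Margulis \cite{GM}. Theorem \ref{thm:gap} gives conclusions of this type for a process of zero entropy, which is a factor of a rotation of a compact group. Nothing similar holds for aperiodic primitive substitutions, where the exponent of a Schr\"odinger cocycle vanishes on the whole spectrum \cite{Le2}. So the two classes of sequences in \cite{FV} behave in opposite ways once the rank one matrix is removed.

In \cite{FV}, each occurrence of $A_0$ splits the product into two factors that do not interact. We find a random substitute for this splitting. In a window of length $N$, the moduli $b>N$ erase about $N\tau(N)$ letters $1$, at independent places. They act like the free sites of Bourgain and Kenig \cite{BK}. With high probability they create a factor which is almost of rank one and is well placed relative to everything on its left and on its right. We use this once at each scale. The almost rank one factor comes from the purification martingale of quantum trajectories \cite{MK,BFPP}. The way we use it follows the Schottky and alignment techniques of \cite{AMS,Gou,Pe}.

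\medskip
Section \ref{sec:general} proves a general inequality for random products. Theorem \ref{thm:gap} is proved in Section \ref{sec:gap}, and Theorem \ref{thm:nonexist} and its corollary in Section \ref{sec:nonexist}. Sections \ref{sec:dim} and \ref{sec:lac} contain the proofs of Theorems \ref{thm:dim} and \ref{thm:lacunary}.

\section{A general inequality}\label{sec:general}

\subsection{Rich families}
For $M\in\GL_d(\R)$, $d\ge2$, put
$$\gamma(M)=\log\frac{s_1(M)}{s_2(M)}=2\log\|M\|-\log\|\Lambda^2M\|\ge0.$$
A finite family $S$ of $t$ matrices in $\GL_d(\R)$, repetitions allowed, is called \emph{rich} if the following two conditions hold.
\begin{itemize}
\item[(R1)] For all non-zero $u,v\in\R^d$, at most $t/16$ members $X$ of $S$ satisfy $u'Xv=0$.
\item[(R2)] If $U,V$ are non-zero $d\times d$ matrices and all the matrices $(UXV)'(UXV)$, $X\in S$, are scalar multiples of one matrix $\rho$, then $\rho$ has rank one.
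\end{itemize}
Richness is preserved when all members are multiplied on the right by the same invertible matrix.

By (R1), the $(\lfloor t/16\rfloor+1)$-th smallest of the numbers $|u'Xv|$ is a positive continuous function of the unit vectors $u,v$. It is therefore at least some $\varepsilon\in(0,1]$. Let $u'$ and $v$ be proportional to $a'U$ and $Vb$, where $a,b$ are unit vectors with $\|a'U\|=\|U\|$ and $\|Vb\|=\|V\|$. For $X$ uniform in $S$ we obtain
\begin{equation}\label{eq:twist}
\PP\big(\|UXV\|<\varepsilon\|U\|\,\|V\|\big)\le\frac1{16}\qquad\text{for all matrices }U,V.
\end{equation}

\subsection{Main inequality}
In the following theorem no bound is imposed on the matrices $G_j$.

\begin{thm}\label{thm:cut}
Let $S$ be rich. There are constants $c,C>0$ with the following property. Let $G_0,\dots,G_k\in\GL_d(\R)$, let $X_1,\dots,X_k$ be independent and uniform in $S$, and let $M=G_0X_1G_1\cdots X_kG_k$. Then, with probability at least $1-Ce^{-ck}$, there are $1\le i<j\le k$ such that
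\begin{equation}\label{eq:cut}
\gamma(M)\ge\gamma(G_0X_1\cdots X_{i-1}G_{i-1})+\gamma(G_jX_{j+1}\cdots X_kG_k)+1.
\end{equation}
\end{thm}

We first produce factors that are almost of rank one, by the martingale argument of \cite{MK,BFPP}.

\begin{lem}\label{lem:pure}
Let $S$ be rich and $0<\kappa<1$. There is $r\ge1$ such that, for all $G_0,\dots,G_r\in\GL_d(\R)$, some product $H=G_0X_1G_1\cdots X_rG_r$ with $X_1,\dots,X_r\in S$ satisfies $s_2(H)\le\kappa s_1(H)$.
\end{lem}

\begin{proof}
Let $\mathcal K$ be the set of positive semidefinite matrices of trace $1$ and norm at most $(1+\kappa^2)^{-1}$. It is compact and convex, and it contains no matrix of rank one. For non-zero $U,V$, put $T_X=(UXV)'(UXV)$ and $T=\sum_{X\in S}T_X$. By \eqref{eq:twist}, $T\neq0$. Define
$$\rho(U,V)=\frac{T}{\tr T},\qquad q(U,V)=\sum_{X:\,T_X\ne0}\frac{\tr T_X}{\tr T}\,\Big\|\frac{T_X}{\tr T_X}-\rho(U,V)\Big\|_F^2,$$
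where $\|\cdot\|_F$ is the Frobenius norm. Both functions are continuous, and they are unchanged when $U$ or $V$ is rescaled. If $q(U,V)=0$, then $\rho(U,V)$ has rank one by (R2). By compactness there is $q_0>0$ such that $q(U,V)\ge q_0$ whenever $\rho(U,V)\in\mathcal K$.

Suppose that $s_2(H)>\kappa s_1(H)$ for all choices of $X_1,\dots,X_r$. Then $H'H/\tr(H'H)$ always lies in $\mathcal K$. Give $(X_1,\dots,X_r)$ a probability proportional to $\tr(H'H)$, and put
$$\rho_j=\E\Big[\frac{H'H}{\tr(H'H)}\,\Big|\,X_j,\dots,X_r\Big]\in\mathcal K\qquad(1\le j\le r+1).$$
Fix $j\le r$ and $X_{j+1},\dots,X_r$. Let $V=G_jX_{j+1}\cdots G_r$, and let $U$ be the positive square root of
$$\sum_{X_1,\dots,X_{j-1}}(G_0X_1\cdots G_{j-1})'(G_0X_1\cdots G_{j-1}).$$
Then $X_j$ takes the value $X$ with conditional probability $\tr T_X/\tr T$, and in that case $\rho_j=T_X/\tr T_X$. Also $\rho_{j+1}=\rho(U,V)$. Hence $\E\|\rho_j-\rho_{j+1}\|_F^2\ge q_0$. Martingale differences are orthogonal, so $rq_0\le\E\|\rho_1\|_F^2\le1$. Thus any $r>1/q_0$ has the required property.
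\end{proof}

\subsection{Proof of Theorem \ref{thm:cut}}
Since $\gamma$ is scale invariant, we may assume that $\|X\|\le1$ for all $X\in S$. Take $\varepsilon$ from \eqref{eq:twist}, put $\kappa=\varepsilon^4/12$, and take $r$ from Lemma \ref{lem:pure}.

Form $\lfloor k/(r+2)\rfloor$ disjoint groups of $r+2$ consecutive indices. A group with first index $i$ and last index $j$ gives a factorization
$$M=UX_iHX_jV,\qquad H=G_iX_{i+1}\cdots X_{j-1}G_{j-1}.$$
Call the group \emph{good} if $s_2(H)\le\kappa s_1(H)$. This depends only on its $r$ inner variables. So the groups are good independently, each with probability at least $t^{-r}$.

Suppose that some good group satisfies both
\begin{equation}\label{eq:align}
\|UX_iH\|\ge\varepsilon\|U\|\,\|H\|\qquad\text{and}\qquad\|HX_jV\|\ge\varepsilon\|H\|\,\|V\|.
\end{equation}
Rescale so that $\|U\|=\|H\|=\|V\|=1$, and write $H=ab'+H_1$ with unit vectors $a,b$ and $\|H_1\|\le\kappa$. Then $\|UX_ia\|$ and $\|b'X_jV\|$ are at least $\varepsilon-\kappa$. Therefore
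$$\|M\|\ge(\varepsilon-\kappa)^2-\kappa\ge\varepsilon^2/2,\qquad\|\Lambda^2M\|\le\kappa\,e^{-\gamma(U)-\gamma(V)}.$$
It follows that $\gamma(M)\ge\gamma(U)+\gamma(V)+\log3$, which implies \eqref{eq:cut}.

Now condition on all variables except the first and last variable of each group. This fixes every $H$, and the number $m$ of good groups. The first inequality in \eqref{eq:align} involves only $X_i$ and variables to its left. Given the latter, it fails with probability at most $1/16$, by \eqref{eq:twist}. Revealing the variables from left to right, we see that it fails for $n$ specified groups with probability at most $16^{-n}$. Revealing them from right to left gives the same bound for the second inequality.

If no good group satisfies \eqref{eq:align}, then one of the two inequalities fails for at least $m/2$ good groups. This has conditional probability at most $2\cdot2^m\cdot16^{-m/2}=2^{1-m}$. Finally,
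$$\E\,2^{1-m}\le2\,(1-t^{-r}/2)^{\lfloor k/(r+2)\rfloor}\le Ce^{-ck}.\qed$$

\section{Separation of the exponents: Proof of Theorem \ref{thm:gap}}\label{sec:gap}

Condition \eqref{eq:rank} holds for $i=1$, because otherwise all the $C_n$ are scalar. So it suffices to prove the general assertion. Replacing $A_0,A_1$ by their inverse transposes preserves the hypotheses and exchanges the gaps of index $i$ and $d-i$. We may therefore assume that $i\le d/2$.

A \emph{regular function} on a power of $\GL_d(\R)$ is a polynomial in the entries and the inverses of the determinants. A product of non-zero regular functions is non-zero. We also use the standard fact that the Zariski closure of a subsemigroup of $\GL_d(\R)$ is a group (see \cite[Chapter 6]{BQ}).

\subsection{Erasing one letter}
Consider a word $\bw$ in which $t$ of the letters $1$ are marked. Let $\bw^{(l)}$ be the word obtained by changing the $l$-th marked letter to $0$.

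\begin{lem}\label{lem:word}
Suppose that $\Gamma$ is Zariski dense, that $i\le d/2$, and that \eqref{eq:rank} holds. Then there is an admissible marked word $\bw$ such that the family $(\Lambda^iA_{\bw^{(l)}})_{1\le l\le t}$ is rich.
\end{lem}

\begin{proof}
Put $D=A_0A_1^{-1}$ and $Y(g)=\Lambda^i(gDg^{-1})$. If $g_l$ is the product of the matrices preceding the $l$-th marked letter, then $A_{\bw^{(l)}}=g_lDg_l^{-1}A_\bw$. So we have to make the family $(Y(g_l))_l$ rich.

\smallskip
\emph{Step 1. There is an $i$-dimensional subspace $W$ with $W\cap DW=\{0\}$.}
By \eqref{eq:rank}, each real eigenspace of $D$ has dimension at most $d-i$. So the $i$-dimensional subspaces containing no eigenvector of $D$ are dense in the Grassmannian. Those which maximize $\dim(W+DW)$ form a non-empty open set. Choose $W$ with both properties.

Suppose that $u=Dv$ for some non-zero $u,v\in W$. Then $u,v$ are linearly independent, and $\dim(W+DW)<2i\le d$. Choose $y\notin W+DW$ and a linear map $f:W\to\R^d$ with $f(u)=y$ and $f(v)=0$. Let $W_\delta=(I+\delta f)W$. For small $\delta\ne0$, the space $W_\delta+DW_\delta$ contains vectors close to a basis of $W+DW$. It also contains $(u+\delta y)-Dv=\delta y$. This contradicts maximality.

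\smallskip
\emph{Step 2. For all non-zero matrices $U,V$ acting on $\Lambda^i\R^d$, some limit $Y_\infty$ of scalar multiples of matrices $Y(g)$ has rank one and satisfies $UY_\infty V\ne0$.}
Write $\R^d=W\oplus DW\oplus W_1$, and let $h_s$ act on the three summands by $s^{-1}$, $s$ and $1$. As $s\to\infty$, the matrix $s^{-2}h_sDh_s^{-1}$ tends to the map $D_\infty$ which equals $D$ on $W$ and $0$ on $DW\oplus W_1$. This map has rank $i$, so $\Lambda^iD_\infty=ab'$ for some non-zero vectors $a,b$. Every conjugate $(\Lambda^ig)\,ab'(\Lambda^ig)^{-1}$ is a limit of the required kind. The representation $\Lambda^i$ is irreducible, so the regular maps $g\mapsto U(\Lambda^ig)a$ and $g\mapsto b'(\Lambda^ig)^{-1}V$ are not identically zero. Hence both are non-zero at some common $g$.

\smallskip
\emph{Step 3. A generic family is rich.}
Let $f_1,\dots,f_p$ be a basis of the space of functions $g\mapsto q(Y(g))$, where $q$ runs over the quadratic forms in the matrix entries. Put $t=16p$ and
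$$\Phi(g_1,\dots,g_t)=\prod_{l_1<\cdots<l_p}\det\big(f_a(g_{l_b})\big)_{1\le a,b\le p}.$$
This is a non-zero regular function, and it is unchanged when any $g_l$ is rescaled. Suppose that $\Phi(g_1,\dots,g_t)\ne0$. Then a quadratic form which vanishes at $p$ of the matrices $Y(g_l)$ vanishes at every $Y(g)$, and hence at every limit $Y_\infty$.

By Step 2, the form $(u'Yv)^2$ is non-zero at some $Y_\infty$. This gives (R1). The condition $(UYV)'(UYV)\in\R\rho$ is the vanishing of finitely many quadratic forms in $Y$. If it holds at all the $Y(g_l)$, it holds at the matrix $Y_\infty$ of Step 2, and so $\rho$ has rank one. This gives (R2).

\smallskip
\emph{Step 4. Construction of the word.}
The semigroup generated by the non-zero scalars and the $C_n$ with $\eta_n=1$ is Zariski dense. The substitution $g_1=h_1$, $g_{l+1}=g_lC_1h_{l+1}$ is regular and has a regular inverse. So $\Phi(g_1,\dots,g_t)\ne0$ for some $h_1,\dots,h_t$ in this semigroup. Discarding scalars, we get $\B$-free integers $e_1,\dots,e_s$ and indices $a_1<\cdots<a_t$ with $e_{a_l}=1$, such that $\Phi$ does not vanish at the matrices $g_l=C_{e_1}\cdots C_{e_{a_l-1}}$.

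Let $Q$ be the product of the $b\in\B$ with $b\le s$. For $n\ge0$ put
$$n_a=e_a+aQn\quad(1\le a\le s),\qquad g_l(n)=C_{n_1}\cdots C_{n_{a_l-1}}A_0^{\,n_{a_l}-1}.$$
Then $\Phi(g_1(n),\dots,g_t(n))$ is a regular function of $A_0^{Qn}$, and it is non-zero for $n=0$. For every $n_0\ge1$, the Zariski closure of the semigroup $\{A_0^{Qn}:n\ge n_0\}$ contains the identity. So the function is non-zero for arbitrarily large $n$.

Fix such an $n$, large enough that $n_1<\cdots<n_s$. Let $\bw$ have its $1$'s exactly at these positions, and mark the positions $n_{a_l}$. The $n_a$ miss the class $0$ modulo each $b\le s$. They miss some class modulo each $b>s$, since there are only $s$ of them. So $\bw$ is admissible. By \eqref{eq:C}, $g_l(n)$ is the product preceding the $l$-th marked letter, and Step 3 applies.
\end{proof}

\subsection{Structure of a typical sequence}
We next find many independent copies of the words $\bw^{(l)}$ inside $x$. All intervals in the rest of this section are intervals of integers.

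\begin{lem}\label{lem:free}
Let $\bw$ be an admissible word of length $m$ with $t\ge1$ marked letters, and let $c>0$. There are $c_1,\ell_0>0$ with the following property. Let $Z\subset K$ be intervals with $|Z|=\ell\ge\ell_0$ and $|K|=N\ge\ell_0\ell$. Then there are a $\sigma$-algebra $\mathcal G$ and a $\mathcal G$-measurable family of disjoint subintervals of $Z$ of length $m$, called free blocks, such that:
\begin{itemize}
\item[(a)] the letters of $x$ in $K$ outside the free blocks are $\mathcal G$-measurable;
\item[(b)] given $\mathcal G$, the words on the free blocks are independent and uniform in $\{\bw^{(1)},\dots,\bw^{(t)}\}$;
\item[(c)] the number $k$ of free blocks satisfies $\E\,e^{-ck}\le2e^{-c_1\ell\tau(N)}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $x^T$ be the sequence defined like $x$, but using only the moduli $b\le T$. Put $\beta=\nu([\bw])/(4m)$ and fix $T$ with $\tau(T)\le\beta/16$. We take $\ell_0\ge\max(T,2)$.

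By the Chinese remainder theorem, $x^T$ is a uniformly random translate of a periodic sequence. The frequency of $\bw$ in this sequence is at least $\nu([\bw])-m\tau(T)\ge\nu([\bw])/2$. So for large $\ell$, the sequence $x^T$ has at least $\beta\ell$ disjoint occurrences of $\bw$ in $Z$.

The moduli $T<b\le\ell$ hit at most $2\ell\tau(T)\le\beta\ell/8$ points of $Z$. A modulus $b>\ell$ hits at most one point of $Z$, and does so with probability $\ell/b$. The number $\xi$ of these hits satisfies $\E\,e^\xi\le e^{2\ell\tau(T)}\le e^{\beta\ell/8}$, whence $\PP(\xi>\beta\ell/4)\le e^{-\beta\ell/8}$. Choose, as a function of $(r_b)_{b\le N}$, a largest family of disjoint occurrences of $\bw$ in $x^N$ within $Z$, and call them \emph{candidates}. Their number $h$ satisfies
\begin{equation}\label{eq:cand}
\PP(h<\beta\ell/2)\le e^{-\beta\ell/8}.
\end{equation}

Each $b>N$ hits at most one point of $K$. A candidate is a \emph{free block} if exactly one $b>N$ hits it, and this hit is at a marked letter. Let $\mathcal G$ record the free blocks, the modulus $b>N$ that hits each of them, and the residues $r_b$ of all other moduli. These data confine each unrecorded residue to $t$ values and impose no other condition on it. This proves (a) and (b).

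For (c), fix $(r_b)_{b\le N}$. We compare with a model in which each $b>N$ hits each point of $Z$ an independent Poisson number of times, with mean $1/(b-\ell)$. Put $p_b=\ell/b\le1/2$. Whether $b$ misses $Z$ or hits one given point of it, the ratio of the true probability to the Poisson probability is
$$(1-p_b)\,e^{p_b/(1-p_b)}\le e^{2p_b^2}.$$
So the true law of the hits in $Z$ is at most $\exp(2\ell^2\tau(N)/N)$ times the Poisson law. In the Poisson model, the candidates are free independently with probability $t\mu e^{-m\mu}$, where $\mu=\sum_{b>N}1/(b-\ell)$. Since $\tau(N)\le\mu\le2\tau(N)\le1/(32m)$, this probability is at least $\tau(N)/2$. Hence
$$\E\big[e^{-ck}\mid(r_b)_{b\le N}\big]\le\exp\Big(\frac{2\ell^2\tau(N)}N-\frac{(1-e^{-c})\,h\,\tau(N)}2\Big).$$
Together with \eqref{eq:cand}, this gives (c) with $c_1=(1-e^{-c})\beta/8$, once $\ell_0$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}
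For an interval $I$, let $M(I)$ be the ordered product of the matrices $\Lambda^iA_{x_n}$, $n\in I$, and write $\gamma(I)=\gamma(M(I))$. Then $0\le\gamma(I)\le c_0|I|$ for a constant $c_0$, and
\begin{equation}\label{eq:gaplim}
\lambda_i-\lambda_{i+1}=\lim_{n\to\infty}\frac1n\,\E\,\gamma([1,n]).
\end{equation}
Say that an interval $Z\subset I$ \emph{cuts} $I$ if removing some non-empty subinterval of $Z$ from $I$ leaves left and right pieces $I_-,I_+$, possibly empty, with
$$\gamma(I)\ge\gamma(I_-)+\gamma(I_+)+1.$$
Take $\bw$ from Lemma \ref{lem:word}, the constants $c,C$ from Theorem \ref{thm:cut} for the resulting rich family, and $Z\subset K$ as in Lemma \ref{lem:free}. If $Z\subset I\subset K$, then, given $\mathcal G$, the matrix $M(I)$ is a product of the kind treated in Theorem \ref{thm:cut}. Therefore
\begin{equation}\label{eq:nocut}
\PP(Z\text{ does not cut }I)\le2Ce^{-c_1\ell\tau(N)}.
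\end{equation}

Let $3I$ denote the interval concentric with $I$ and three times as long. Define
$$\gamma_*(I)=\min\{\gamma(\tilde I):I\subset\tilde I\subset3I\},\qquad e(n)=\E\,\gamma_*([1,n]),$$
where $\tilde I$ runs over intervals. For large $n$ put $\ell=\lfloor n/(\log n)^{3/2}\rfloor$ and $n^+=2n+3\ell$. Divide $I=[1,n^+]$ into consecutive intervals
$$Z_0,\ I_1,\ Z_1,\ I_2,\ Z_2,\qquad|Z_j|=\ell,\quad|I_j|=n,$$
and let $K=3I$. Then $n\le N=|K|\le9n$, and (B3) gives $\ell\tau(N)\ge(\log n)^{3/2}/10$. Let $\mathcal E$ be the event that each $Z_j$ cuts every subinterval of $K$ that contains it. By \eqref{eq:nocut}, for large $n$,
$$\PP(\mathcal E^c)\le6CN^2e^{-c_1(\log n)^{3/2}/10}\le n^{-2}.$$

Assume $\mathcal E$, and let $I\subset\tilde I\subset K$. Cut $\tilde I$ in $Z_1$. Then cut the left piece in $Z_0$ and the right piece in $Z_2$. Of the four resulting pieces, the second contains $I_1$ and lies in $3I_1$, and the third contains $I_2$ and lies in $3I_2$. Since $\gamma\ge0$, we obtain
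$$\gamma_*(I)\ge\gamma_*(I_1)+\gamma_*(I_2)+3\qquad\text{on }\mathcal E.$$
By stationarity, for all large $n$,
$$e(n^+)\ge2e(n)+3-(2c_0n+3)\,n^{-2}\ge2e(n)+1.$$

Start from a large $n_0$ and put $n_{k+1}=n_k^+$. Then $e(n_k)\ge2^k-1$. Since $n_k\ge2^k$, we have $n_{k+1}\le2n_k(1+O(k^{-3/2}))$, and so $n_k=O(2^k)$. As $\E\,\gamma([1,n])\ge e(n)$, the limit \eqref{eq:gaplim} is positive.\qed

\subsection{The hypothesis on \texorpdfstring{$\Gamma$}{Gamma}}\label{sec:remarks}\

\textbf{Remark 1.} Suppose that the eigenvalues of $A_0$ generate a torsion-free multiplicative group. For a regular function $f$, the sequence $f(C_n)$ is then a non-degenerate linear recurrence. By the Skolem--Mahler--Lech theorem, it vanishes identically or has finitely many zeros. So the Zariski closure $\overline\Gamma$ contains $C_n$ for every $n\in\Z$, and it is normalized by $A_0$ and $A_1=C_1A_0$. If $A_0$, $A_1$ and the scalars generate a Zariski dense group, then $\overline\Gamma$ is a non-central normal subgroup of $\GL_d(\R)$ containing the scalars. Hence $\Gamma$ is Zariski dense.

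\textbf{Remark 2.} In general, $\Gamma$ cannot be replaced by the group generated by $A_0$, $A_1$ and the scalars. Let $b_1=2$, $A_0=R_{\pi/2}$ and $A_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)A_0$. These matrices generate $\SL_2(\Z)$. All the $1$'s of $x$ are at positions of the same parity, and $C_n$ is a unipotent matrix depending only on the parity of $n$. By \eqref{eq:C}, the products grow at most linearly, so $\lambda_1=\lambda_2=0$.

\section{Matrices selected by \texorpdfstring{$\B$}{B}-free integers: Proof of Theorem \ref{thm:nonexist}}\label{sec:nonexist}

From now on $A_0,A_1\in\SL_2(\R)$, except in the proof of Corollary \ref{cor:converse}. We write $A_\bw(\theta)$ for the product of the matrices $A_j(\theta)$ along $\bw$. The lemmas of this section do not use (B3).

\subsection{Zariski density and the upper limit}

\begin{lem}\label{lem:dense}
Under hypothesis {\rm(2)} of Theorem \ref{thm:nonexist}, the group $\Gamma$ of the pair $(A_0(\theta),A_1(\theta))$ is Zariski dense for all but countably many $\theta\in J$.
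\end{lem}

\begin{proof}
The two matrices commute exactly when $A_0R_\theta A_1=A_1R_\theta A_0$. This equation is linear in $(\cos\theta,\sin\theta)$. If it holds for two angles distinct modulo $\pi$, it holds for all angles. Then $A_0$ and $A_1$ commute, and $A_1A_0^{-1}$ commutes with every $R_\theta$. So $A_1A_0^{-1}$ is a rotation other than $\pm I$ that commutes with $A_0$. This forces $A_0$ and $A_1$ to be rotations, which is excluded.

Thus, for all but countably many $\theta\in J$, the elliptic matrix $A_0(\theta)$ has infinite order and does not commute with $A_1(\theta)$. Fix such a $\theta$, and form the $C_n$ from this pair. The centralizer $O$ of $A_0(\theta)$ in $\SL_2(\R)$ is conjugate to $\mathrm{SO}(2)$, and $C_1\notin O$. Let $G\subset\SL_2(\R)$ be the Zariski closure of the group generated by the $C_n$ with $\eta_n=1$.

Every infinite subset of $O$ is Zariski dense in $O$. So $G$ is the smallest algebraic group containing the non-constant curve $\{gC_1g^{-1}:g\in O\}$. Its Lie algebra is therefore a non-zero subalgebra of $\mathfrak{sl}_2(\R)$ invariant under $O$. The only such subalgebras are $\mathfrak{sl}_2(\R)$ and the Lie algebra of $O$. The second is impossible, because $O$ is its own normalizer in $\SL_2(\R)$ and $C_1\notin O$. Hence $G=\SL_2(\R)$.
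\end{proof}

\begin{lem}\label{lem:limsup}
We have $\limsup_nL_n(\theta)\le\lambda(\theta)$ for every $\theta$, with equality on a dense $G_\delta$ set.
\end{lem}

\begin{proof}
By subadditivity,
\begin{equation}\label{eq:inf}
\lambda(\theta)=\inf_m\frac1m\,\E\log\|A_{x_1\cdots x_m}(\theta)\|.
\end{equation}
In particular, $\lambda$ is upper semicontinuous. Cutting $P_n$ into blocks of length $m$ in the $m$ possible ways gives
$$m\log\|P_n(\theta)\|\le\sum_{j=1}^n\log\|A_{\eta_{j+1}\cdots\eta_{j+m}}(\theta)\|+O(m^2).$$
Since $\eta$ is generic, the inequality follows.

Put $\mathcal N(A)=\log\frac12(\|A\|+\|A\|^{-1})$, which differs from $\log\|A\|$ by at most $\log2$ on $\SL_2(\R)$. The formula of Avila and Bochi \cite[Theorem 1]{AB} states that
$$\frac1{2\pi}\int_0^{2\pi}\mathcal N(B_1R_\theta\cdots B_nR_\theta)\,d\theta=\sum_{j=1}^n\mathcal N(B_j)\qquad(B_j\in\SL_2(\R)).$$
Apply it along $\eta$ and along $x$. It shows that the mean of $L_n$ over $[0,2\pi]$ tends to $\nu([0])\mathcal N(A_0)+\nu([1])\mathcal N(A_1)$, and that this number is also the mean of $\lambda$. The $L_n$ are uniformly bounded, so Fatou's lemma gives $\limsup_nL_n=\lambda$ almost everywhere. The set where equality holds is
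$$\bigcap_{k,m\ge1}\ \bigcup_{n\ge m}\{\theta:L_n(\theta)-\lambda(\theta)>-1/k\}.$$
It is a $G_\delta$ set because $\lambda$ is upper semicontinuous.
\end{proof}

\subsection{Winding of the products}
A matrix $A\in\SL_2(\R)$ acts on the angles of lines in $\R^2$. This action lifts to an increasing smooth map $F:\R\to\R$ with $F(y+\pi)=F(y)+\pi$. Such a lift satisfies $|F(y)-F(0)-y|\le\pi$. Its translation number $\rot F=\lim_kF^k(0)/k$ depends continuously and monotonically on $F$, and $|\rot F-F(0)|\le\pi$. If $|\tr A|<2$, then $|\tr A|=2|\cos\rot F|$. Otherwise $\rot F\in\pi\Z$.

Fix lifts $F_0,F_1$ of $A_0,A_1$. Put $F_j^\theta=\theta+F_j$ and $F_\bw^\theta=F_{w_1}^\theta\circ\cdots\circ F_{w_n}^\theta$, which is a lift of $A_\bw(\theta)$. For a non-empty word $\bw$,
\begin{equation}\label{eq:mono}
\partial_\theta F_\bw^\theta(y)\ge1,\qquad F_\bw^{\theta+\pi}=F_\bw^\theta+\pi|\bw|.
\end{equation}

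Fix an interval $[\theta_1,\theta_2]\subset J$ with $0<\theta_2-\theta_1\le\pi$. For a function $f$ on it, write $[f]=f(\theta_2)-f(\theta_1)$. Put $\Delta(\bw)=F_\bw^{\theta_2}(0)-F_\bw^{\theta_1}(0)$. Then $0\le\Delta(\bw)\le\pi|\bw|$, and for all $y_1,y_2$,
\begin{equation}\label{eq:quasi}
F_\bw^{\theta_2}(y_2)-F_\bw^{\theta_1}(y_1)\ge\Delta(\bw)+(y_2-y_1)-2\pi.
\end{equation}
In particular $\Delta(\bw\tilde\bw)\ge\Delta(\bw)+\Delta(\tilde\bw)-2\pi$. So $\Delta(\bw)\ge\Delta(0^s)-4\pi$ whenever $\bw$ contains $0^s$.

The function $|\tr A_0(\theta)|$ is less than $2$ and non-constant on $[\theta_1,\theta_2]$. Hence $\rot F_0^{\theta_2}>\rot F_0^{\theta_1}$, and $\Delta(0^s)\to\infty$ as $s\to\infty$. Each word $0^s$ is admissible, and so occurs in $\eta$. We conclude that
\begin{equation}\label{eq:wind}
\lim_{n\to\infty}\Delta(\eta_1\cdots\eta_n)=\infty.
\end{equation}

\begin{lem}\label{lem:small}
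The set of $\theta\in J$ such that $\|P_n(\theta)\|<n$ for infinitely many $n$ is a dense $G_\delta$ subset of $J$.
\end{lem}

\begin{proof}
By Baire's theorem, it suffices to show that for each $m\ge2$ the open set $\bigcup_{n\ge m}\{\theta:\|P_n(\theta)\|<n\}$ is dense in $J$. Suppose not. Then there is an interval $[\theta_1,\theta_2]$ as above on which $\|P_n(\theta)\|\ge n$ for all $n\ge m$.

A matrix $P\in\SL_2(\R)$ with $s=\|P\|>1$ can be written as
\begin{equation}\label{eq:svd}
P=R_\varphi\diag(s,s^{-1})R_\psi,
\end{equation}
and $\varphi=\varphi(P)$ is determined modulo $\pi$. For a unit vector $v$, the component of $Pv$ orthogonal to the direction $\varphi$ has length at most $s^{-1}$. Let $G$ range over a compact subset of $\SL_2(\R)$. Applying this observation to $P$ and to $GP$ gives, modulo $\pi$,
\begin{equation}\label{eq:axis}
\varphi(PG)=\varphi(P)+O(s^{-2}),\qquad\varphi(GP)=G\cdot\varphi(P)+O(s^{-2}),
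\end{equation}
where the dot denotes the action on angles.

Let $\varphi_n(\theta)$ be a continuous determination of $\varphi(P_n(\theta))$ on $[\theta_1,\theta_2]$. The first estimate in \eqref{eq:axis} gives $[\varphi_{n+1}]-[\varphi_n]=O(n^{-2})$. So there is a constant $c_2$ with $[\varphi_n]\le c_2$ for all $n\ge m$.

Now fix $n$ and let $N\to\infty$. Put $\bw=\eta_{n+1}\cdots\eta_N$, and write $A_\bw(\theta)=P_n(\theta)^{-1}P_N(\theta)$ in the form \eqref{eq:svd}, with $\varphi,s,\psi$ smooth in $\theta$. We have $s\ge\delta N$, where $\delta>0$ does not depend on $N$ or $\theta$. The second estimate in \eqref{eq:axis} and \eqref{eq:quasi} give
\begin{equation}\label{eq:contra}
c_2\ge[\varphi_N]\ge\Delta(\eta_1\cdots\eta_n)+[\varphi]-2\pi-o(1).
\end{equation}

We claim that $[\varphi]\ge-o(1)$. Up to a fixed multiple of $\pi$, we have $F_\bw^\theta(y)=\varphi+h_s(y+\psi)$, where $h_s$ is the lift of $\diag(s,s^{-1})$ that fixes $0$ and $\pi/2$. The derivative of $h_s$ is $s^{-2}$ at $0$ and $s^2$ at $\pi/2$. Differentiate in $\theta$, and then take $y=-\psi$ and $y=\pi/2-\psi$. By \eqref{eq:mono},
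$$\dot\varphi+s^{-2}\dot\psi\ge0,\qquad\dot\varphi+s^2\dot\psi\ge0.$$
It follows that $\dot\varphi+\dot\psi\ge0$ and $(s^2-1)\dot\varphi\ge-(\dot\varphi+\dot\psi)$. Since $|h_s(y)-y|\le\pi/2$, we also have $[\varphi]+[\psi]\le\Delta(\bw)+\pi\le\pi(N+1)$. Integration gives
$$[\varphi]\ge-\frac{\pi(N+1)}{\delta^2N^2-1},$$
which proves the claim. So \eqref{eq:contra} gives $\Delta(\eta_1\cdots\eta_n)\le c_2+2\pi$ for every $n$. This contradicts \eqref{eq:wind}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nonexist}}
In $\SL_2(\R)$ we have $\lambda_2=-\lambda_1$. By Lemma \ref{lem:dense} and Theorem \ref{thm:gap}, $\lambda(\theta)>0$ for all $\theta\in J$ outside a countable set. Remove this set from the intersection of the dense $G_\delta$ sets of Lemmas \ref{lem:limsup} and \ref{lem:small}. What remains is a dense $G_\delta$ subset of $J$. Since $\|P_n(\theta)\|\ge1$, all the assertions hold on it.\qed

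\subsection{Proof of Corollary \ref{cor:converse}}
If $\det A_0>0$, divide each $A_j$ by $\sqrt{\det A_j}$. This changes $L_n(\theta)$ by a convergent sequence, and Theorem \ref{thm:nonexist} applies to the new pair.

If $A_0$ has rank one, write $R_\theta A_0=uv'$. The runs of $1$'s in $\eta$ have length less than $b_1$, so $\eta$ has finitely many return words to $0$. If $v'A_1(\theta)^ku=0$ for some $0\le k<b_1$, then $P_n(\theta)=0$ for large $n$, because $01^k0$ occurs in $\eta$. Otherwise \cite[Theorem 2.1]{FV} applies and gives
$$L(\eta)=\sum_{k=0}^{b_1-1}\nu([01^k0])\log|v'A_1(\theta)^ku|.\qed$$

\section{Square-free integers: Proof of Theorem \ref{thm:dim}}\label{sec:dim}

By Lemma \ref{lem:limsup}, only the lower limit has to be estimated. By periodicity we may take $\theta\in[0,\pi]$. For large $n$ put
$$\kappa_n=(\log\log n)^{1/3},\qquad\delta_n=n^{-\kappa_n},\qquad m=m_n=\lfloor\kappa_n^2\log n\rfloor.$$
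We show that blocks of length $m$ rarely cancel, and that they already follow the Mirsky statistics in $[1,n]$.

\subsection{Cancellation between two blocks}
Let $\bw,\tilde\bw$ be non-empty words of total length at most $2n$. We claim that the set of $\theta\in[0,\pi]$ such that
\begin{equation}\label{eq:cancel}
\|A_{\bw\tilde\bw}(\theta)\|<\delta_n\|A_\bw(\theta)\|\,\|A_{\tilde\bw}(\theta)\|
\end{equation}
is covered by $O(n)$ intervals of length $O(\delta_n)$.

For standard basis vectors $u,v$, let $\alpha(\theta)$ be the angle from $A_\bw(\theta)'u$ to $A_{\tilde\bw}(\theta)v$. Transposition changes $R_\theta$ into $R_{-\theta}$. So by \eqref{eq:mono}, $\dot\alpha\ge1$ and $\alpha$ increases by at most $2\pi n$ on $[0,\pi]$. The set where $|\cos\alpha|<2\delta_n$ therefore consists of $O(n)$ intervals of length $O(\delta_n)$. For each $\theta$, one of the four pairs $(u,v)$ satisfies $\|A_\bw(\theta)'u\|\ge\|A_\bw(\theta)\|/\sqrt2$ and $\|A_{\tilde\bw}(\theta)v\|\ge\|A_{\tilde\bw}(\theta)\|/\sqrt2$. For this pair, \eqref{eq:cancel} implies $|\cos\alpha|<2\delta_n$. This proves the claim.

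Let $E_n$ be the union of these sets for $\bw=\eta_1\cdots\eta_j$ and $\tilde\bw=\eta_{j+1}\cdots\eta_{j+m}$, $1\le j\le n$. Since $\sum_nn^2\delta_n^s<\infty$ for every $s>0$, the set $E=\limsup_nE_n$ has Hausdorff dimension zero. For $\theta\notin E_n$ and $1\le j\le n$,
$$\log\|P_{j+m}(\theta)\|-\log\|P_j(\theta)\|\ge\log\|A_{\eta_{j+1}\cdots\eta_{j+m}}(\theta)\|-\kappa_n\log n.$$
The sum over $j$ of the left side is at most $m\log\|P_n(\theta)\|+O(m^2)$. So for $\theta\notin E$,
\begin{equation}\label{eq:lower}
L_n(\theta)\ge\frac1n\sum_{j=1}^n\frac1m\log\|A_{\eta_{j+1}\cdots\eta_{j+m}}(\theta)\|-o(1).
\end{equation}

\subsection{Statistics of blocks of length \texorpdfstring{$m$}{m}}
Let $j$ be uniform in $[1,n]$, and let $y=\frac14\log n$. The sequence sieved only by the squares of the primes $p\le y$ has period $Q=\prod_{p\le y}p^2\le16^y=o(n)$. It differs from $\eta$ at no more than $2n\tau(y^2)$ places in $[1,2n]$. Likewise, each letter of $x$ is changed by the primes $p>y$ with probability at most $\tau(y^2)$. So the total variation distance between the laws of $\eta_{j+1}\cdots\eta_{j+m}$ and $x_1\cdots x_m$ is at most
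$$\frac Qn+3m\,\tau(y^2).$$
By Chebyshev's estimate, $\tau(y^2)=\sum_{p>y}p^{-2}=O(1/(y\log y))$. Since $m=o(\log n\log\log n)$, the distance tends to $0$. The summands in \eqref{eq:lower} are uniformly bounded, so \eqref{eq:inf} gives $\liminf_nL_n(\theta)\ge\lambda(\theta)$ for $\theta\notin E$.\qed

\section{A counterexample: Proof of Theorem \ref{thm:lacunary}}\label{sec:lac}

We use periodic approximation. Since $\lambda$ is non-negative and upper semicontinuous, it suffices to show that its infimum is $0$ on every interval $[\theta_1,\theta_2]\subset J$ with $0<\theta_2-\theta_1\le\pi$.

Put $Q_k=b_1\cdots b_k$. Let $\bw_k$ consist of the first $Q_k$ letters of the characteristic sequence of the $\{b_1,\dots,b_k\}$-free integers. Every prefix of $\eta$ is a prefix of $\bw_k$ for large $k$. So $\Delta(\bw_k)\to\infty$, by \eqref{eq:quasi} and \eqref{eq:wind}. For large $k$, the continuous function $\theta\mapsto\rot F_{\bw_k}^\theta$ therefore increases by more than $\pi$ on $[\theta_1,\theta_2]$. At some point $\theta_k^*$ of this interval it lies in $\pi/2+\pi\Z$. Then $A_{\bw_k}(\theta_k^*)$ has trace zero, so its square is $-I$.

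Let $a=\max_j\log\|A_j\|$. At $\theta_k^*$, the product along any subword of $\bw_k\bw_k\bw_k\cdots$ has norm at most $e^{3aQ_k}$. The word $x_1\cdots x_n$ differs from such a subword at $\xi$ places, where $\E\,\xi\le n\tau(b_k)$. Cutting the product at these places gives
$$\log\|A_{x_1\cdots x_n}(\theta_k^*)\|\le3aQ_k(\xi+1)+a\xi.$$
Hence $\lambda(\theta_k^*)\le4aQ_k\tau(b_k)$, and the right side has lower limit $0$. This proves the first assertion. The second follows from Lemma \ref{lem:dense}.\qed

\medskip
The hypothesis of Theorem \ref{thm:lacunary} holds, for instance, for any sequence of primes with $b_{k+1}>k\,b_1\cdots b_k$. We do not know where, between this range and (B3), Theorem \ref{thm:gap} ceases to hold. Nor do we know whether \eqref{eq:rank} is needed for the intermediate gaps.

\end{document}
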